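# A quartile threshold for data augmentation in Bayesian quantile regression with general priors

Claude

*Autonomous unpublished manuscript*

Hobert and Khare (2015) (hereafter H&K) studied two MCMC algorithms for the quantile regression posterior of Yang, Wang and He (2016): a data augmentation (DA) algorithm, and a sandwich algorithm that adds one univariate draw. Under a flat prior, they proved that both are geometrically ergodic at every quantile level $\tau$. In this note, we determine how far that conclusion extends to other priors.

Suppose that the scale is fixed, and that the design has full column rank and contains an intercept. Allow any prior whose mass grows at most polynomially, so that every proper prior is included. We show that the sandwich algorithm is always geometrically ergodic, whereas *the DA algorithm is geometrically ergodic for every such prior if and only if $1/4\le\tau\le3/4$*. For $\tau<1/4$, its worst-case rate of convergence after $m$ iterations is, up to logarithmic factors,
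$$m^{-\alpha},\qquad \alpha=(1-4\tau)^{-2}-1 .$$
For $\tau\le(2-\sqrt2)/8\approx0.073$, the central limit theorem (CLT) can fail for a posterior second moment. (The case $\tau>3/4$ is symmetric.) The lower bounds come from a single normal mixture prior, and they hold for *every* augmentation that makes the likelihood conditionally Gaussian.

Our formal results do not require an intercept. Fix $\tau\in(0,1)$, $\sigma>0$, $y\in\mathbb R^n$ and an $n\times p$ matrix $X$ of full column rank with rows $x_i^T$. Put
$$r(\beta)=\frac{y-X\beta}{2\sigma},\qquad R(\beta)=\sum_{i=1}^n|r_i(\beta)|,\qquad H(\beta)=(1-2\tau)\sum_{i=1}^n r_i(\beta).$$
With $\rho_\tau(t)=t[\tau-I(t<0)]$, the likelihood is
$$L(\beta)=\exp\Big\{-\frac1\sigma\sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)\Big\}=e^{H(\beta)-R(\beta)}\le1 .$$
The quantity that governs convergence is
$$\delta=|1-2\tau|\,\max_{u\ne0}\frac{|\sum_i x_i^Tu|}{\sum_i|x_i^Tu|}\in[0,1).$$
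When there is an intercept, $\delta=|1-2\tau|$, which equals the constant in H&K's drift condition. In general, we can scale a maximizer $u$ and choose its sign so that, for all $\beta$ and all real $t$,
$$H(\beta+tu)=H(\beta)+\delta t,\qquad \big|R(\beta+tu)-|t|\big|\le R(\beta). \tag{1}$$
The definition of $\delta$ also gives $H\le\delta R+2R(0)$.

Call a nonzero Borel measure $\nu$ on $\mathbb R^p$ a *tempered* prior if $\int(1+R)^{-d}\,d\nu<\infty$ for some $d\ge0$. For such a prior, $c_\nu=\int L\,d\nu$ is finite, and the posterior $\pi(d\beta)=c_\nu^{-1}L(\beta)\nu(d\beta)$ has moments of all orders.

We now describe the algorithms. Let $\lambda$ be the law of $n$ independent $\chi^2_1$ variables, and for $w\in(0,\infty)^n$ define
$$Q(\beta,w)=\sum_{i=1}^n\frac{r_i(\beta)^2}{w_i},\qquad \ell(\beta,w)=e^{H(\beta)-Q(\beta,w)/2}.$$
Since $\mathrm E\,e^{-t^2/(2\chi^2_1)}=e^{-|t|}$, we have $\int\ell(\beta,w)\lambda(dw)=L(\beta)$. This is the representation of Kozumi and Kobayashi (2011), with H&K's $z_i$ equal to $2\sigma\tau(1-\tau)w_i$.

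---

Iteration $m+1$ of the DA algorithm, from $\beta_m=\beta$:

1. Draw $W_1,\dots,W_n$ independently, with $W_i$ having density proportional to $w^{-1/2}e^{-(w+r_i(\beta)^2/w)/2}$.
2. Draw $\beta_{m+1}$ from the distribution proportional to $\ell(\beta',W)\,\nu(d\beta')$.

---

The sandwich algorithm uses $\pi_W$, the marginal posterior density of $W$ with respect to Lebesgue measure.

---

Iteration $m+1$ of the sandwich algorithm, from $\beta^*_m=\beta$:

1. Draw $W$ as above.
2. Draw $g>0$ from the density proportional to $g^{n-1}\pi_W(gW)$.
3. Draw $\beta^*_{m+1}$ from the distribution proportional to $\ell(\beta',gW)\,\nu(d\beta')$.

---

For the flat prior, these are H&K's algorithms. We assume throughout that the draws are made exactly.

More generally, an *augmentation* is any representation $L(\beta)=\int\ell(\beta,v)\lambda(dv)$, valid for all $\beta\in\mathbb R^p$, with $\ell$ positive and measurable and $\lambda$ $\sigma$-finite. It gives $(\beta,V)$ the joint law $c_\nu^{-1}\ell(\beta,v)\nu(d\beta)\lambda(dv)$. Its Markov kernel $P$ draws $V$ given $\beta$, and then $\beta$ given $V$. We call the augmentation *Gaussian* if $\log\ell(\cdot,v)$ is a polynomial of degree at most two for each $v$. The latent variable may have any dimension, and need not factor over the observations.

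Write $K$ and $K^*$ for the DA and sandwich kernels, and $\|P\|$ for the norm of $P$ on the mean-zero functions in $L^2(\pi)$. Geometric ergodicity (from $\pi$-almost every starting point) is equivalent to $\|P\|<1$ (Roberts and Rosenthal, 1997). Let $\|P\|_{\rm ess}$ be the distance from $P$ to the compact operators. We say that the CLT holds for $f$ if, for the stationary chain, $m^{-1/2}\sum_{j<m}(f(\beta_j)-\pi f)$ has a normal limit, possibly degenerate.

The earlier results that we know of concern particular priors. Khare and Hobert (2011) proved that $K$ and $K^*$ are trace class for the flat prior when $\tau=1/2$, and Choi and Hobert (2013) treated that case with unknown scale. Khare and Hobert (2012) obtained geometric ergodicity for all $\tau$ under normal and inverse gamma priors. Quantitative bounds for related DA algorithms, under normal or Laplace priors, appear in Lee and Zhang (2024) and Cui and Qin (2025).

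When $\delta>1/2$, define
$$\gamma=\frac{(2\delta-1)^2}{4\delta},\qquad \alpha=\frac{1-\delta}{\gamma}=\frac1{(2\delta-1)^2}-1 .$$
Our first result gives the guarantees that hold for all tempered priors.

**Proposition 1.** *Let $\nu$ be tempered.*

*(a) For every $\tau$, $K^*$ is compact and $\|K^*\|<1$.*

*(b) If $\delta\le1/2$, then $\|K\|<1$. Moreover, $K$ is compact if $\delta<1/2$, and $\|K\|_{\rm ess}\le1/2$ if $\delta=1/2$.*

*(c) If $\delta>1/2$, there is a constant $C$ such that, for $\pi$-almost every $\beta$,*
$$\|K^m(\beta,\cdot)-\pi\|_{\rm TV}=O\big(m^{-\alpha}(\log m)^C\big).$$
*If also $\alpha>1$, the CLT holds for every $f$ with finite posterior moments of all orders.*

The second result shows that (b) and (c) are sharp. Let $N_t$ denote the $\mathrm N_p(tu,I)$ distribution, and define the proper prior
$$\nu_\dagger\propto\sum_{k=0}^\infty a_k^{-1}N_{a_k},\qquad a_0=3,\quad a_{k+1}=e^{a_k}.$$
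It has a smooth, positive, bounded density, and it does not depend on $y$.

**Proposition 2.** *Let $\nu=\nu_\dagger$.*

*(a) If $\delta=1/2$, then $\|K\|_{\rm ess}=1/2$.*

*(b) If $\delta>1/2$, there is a constant $C$ such that, for every Gaussian augmentation and $\pi$-almost every $\beta$,*
$$\|P^m(\beta,\cdot)-\pi\|_{\rm TV}\ge m^{-\alpha}(\log m)^{-C}\quad\text{for infinitely many }m.$$
*In particular, $\|K^*\|<1=\|K\|$.*

*(c) If $\delta>1/2$ and $\alpha\le1$, then, for every Gaussian augmentation, the CLT fails for $f(\beta)=\beta^T\beta$.*

The threshold is already visible with two mixture components.

**Proposition 3.** *Let $\nu=\frac12N_0+\frac12N_a$ with $a\ge1$. Then $1-\|K^*\|$ is bounded away from zero uniformly in $a$, and so is $1-\|K\|$ if $\delta\le1/2$. If $\delta>1/2$, there is a constant $C$ such that, for all large $a$ and every Gaussian augmentation,*
$$1-\|P\|\le Ce^{-\gamma a},\qquad\text{while}\qquad 1-\|K\|\ge e^{-\gamma a-C\sqrt a}.$$

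Informally, the threshold arises as follows. At a distant point $\beta$, step 1 produces $Q\approx R$. Thus $\log\ell(\beta,W)$ is about $(\delta-\frac12)R$ in the worst direction, whereas it is of order one near the origin. If $\delta>1/2$ and the prior has little mass in between, the chain tends to stay where it is.

The proofs rest on three lemmas. Below, $c$ and $C$ are positive constants that may change from line to line. For any augmentation, let $\Gamma f=\mathrm E[f(\beta)\mid V]$. Then $P=\Gamma^*\Gamma$ is a positive operator, with Dirichlet form
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\mathrm E\big(f(\beta)-\Gamma f(V)\big)^2=\min_h\mathrm E\big(f(\beta)-h(V)\big)^2. \tag{2}$$

Fix $b$ such that the compact set $B=\{R\le b\}$ has $\nu(B)>0$. Let $\underline\ell(v)>0$ be a lower bound for $\ell(\cdot,v)$ on $B$, and let $\omega>0$ be a $\nu$-integrable function. Define
$$G=\{(\beta,v):\ell(\beta,v)\le\omega(\beta)\underline\ell(v)\},\qquad \eta(\beta)=\Pr\big((\beta,V)\in G\mid\beta\big).$$
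The first lemma is a path argument in the spirit of Diaconis and Stroock (1991). It joins each $\beta$ to $B$ through the pairs in $G$.

**Lemma 1.** *For $f\in L^2(\pi)$, let $f_B=\nu(B)^{-1}\int_Bf\,d\nu$. Then*
$$\int(f-f_B)^2\eta\,d\pi\le\bigg(1+\sqrt{\frac{\int\omega\,d\nu}{\nu(B)}}\bigg)^2\mathcal E(f). \tag{3}$$
*If $\lambda$ is a probability measure and $\ell\le e^H$, then also $\|P\|_{\rm ess}\le\limsup_{R(\beta)\to\infty}(1-\eta(\beta))$.*

*Proof.* Let $h=\Gamma f$. The definition of $G$ gives
$$\mathrm E\big[(h(V)-f_B)^2I_G\big]\le\frac{\int\omega\,d\nu}{c_\nu}\int(h-f_B)^2\,\underline\ell\,d\lambda .$$
By Jensen's inequality,
$$(h(v)-f_B)^2\,\underline\ell(v)\le\frac1{\nu(B)}\int_B(h(v)-f(\beta))^2\ell(\beta,v)\,\nu(d\beta).$$
The expectation is therefore at most $\mathcal E(f)\int\omega\,d\nu/\nu(B)$. Now (3) follows from (2) and the triangle inequality.

For the second claim, fix $b'>0$. Let $k(\beta,v)$ be the density of $\beta$ given $V=v$ with respect to $\pi$. The restriction of $\Gamma$ to functions supported in $\{R\le b'\}$ has squared Hilbert–Schmidt norm
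$$\int\!\!\int_{R\le b'}\frac{\ell(\beta,v)}{L(\beta)}\,k(\beta,v)\,\pi(d\beta)\lambda(dv)\le e^{b'},$$
so it is compact. Also,
$$\Pr(\{R>b'\}\cap G\mid V)\le\nu(B)^{-1}\int_{R>b'}\omega\,d\nu=:\epsilon(b').$$
For $f$ supported in $\{R>b'\}$, write $\Gamma f=\mathrm E[fI_G\mid V]+\mathrm E[fI_{G^c}\mid V]$. Cauchy–Schwarz yields
$$\|\Gamma f\|\le\Big(\sqrt{\epsilon(b')}+\sup_{R>b'}\sqrt{1-\eta}\Big)\|f\| .$$
Let $b'\to\infty$, and use $P=\Gamma^*\Gamma$. □

To apply this to $K^*$, we use the fact that a Haar sandwich algorithm is itself a DA algorithm (Hobert and Marchev, 2008). Let $S=\sum_iW_i$. Polar coordinates show that step 2 redraws $W$ given $V=W/S$, so $K^*$ is the kernel of the augmentation with latent variable $V$. Under $\lambda$, $S$ is $\chi^2_n$ and independent of $V$. Hence, with respect to the law of $V$ under $\lambda$, this augmentation has
$$\ell^*(\beta,v)=e^{H(\beta)}\psi(Q(\beta,v)),\qquad \psi(t)=\mathrm E\,e^{-t/(2\chi^2_n)} .$$
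Thus both parts of Lemma 1 apply to $K$ and to $K^*$.

**Lemma 2.** *Fix $b$ and $d$. For each of the two algorithms, one can choose $\underline\ell$ and a constant $\Lambda$, independently of $\nu$, so that the following hold with $\omega=\Lambda(1+R)^{-d}$.*

*(i) For $K^*$, and for $K$ when $\delta<1/2$, we have $\inf\eta>0$, and $\eta\to1$ as $R\to\infty$.*

*(ii) For $K$ when $\delta=1/2$, we have $\inf\eta>0$ and $\liminf_{R\to\infty}\eta\ge1/2$.*

*(iii) For $K$ when $\delta>1/2$, we have $\eta\ge c(1+R)^{-d-1/2}e^{-\gamma R}$.*

*Proof.* Let $\Pr_r$ be the law of $W$ when the residual vector is $r$. Its density with respect to $\lambda$ is $e^{R-Q/2}$, a product of nondecreasing functions of the $w_i$. So each $W_i$ is stochastically at least $\chi^2_1$. Writing $W_{(1)}=\min_iW_i$, it follows that $1/W_{(1)}$ is tight uniformly in $r$.

If $a=|r_i|>0$, a change of variables shows that $Q_i=r_i^2/W_i$ has the inverse Gaussian density
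$$a\,t^{-3/2}\phi\big((t-a)/\sqrt t\big), \tag{4}$$
where $\phi$ is the standard normal density. Its mean and variance both equal $a$. Direct integration gives, for $s>0$,
$$\mathrm E_r\,e^{(1-s^2)Q/2}=e^{(1-s)R},\qquad \mathrm E_r\,e^{(1-s^2)S/2}=s^{-n}e^{(1-s)R}. \tag{5}$$
Consequently, $Q$ has density (4) with $a=R$, and $S$ is distributed as $Q$ plus an independent $\chi_n^2$. In particular, $(Q-R)/\sqrt R$ and $(S-R)/\sqrt R$ are asymptotically standard normal as $R\to\infty$.

For $K$, take $\underline\ell(w)=\exp\{-b-b^2/(2w_{(1)})\}$. With $C_0=4R(0)+2b$, the event $G$ occurs whenever
$$Q+2\log\omega\ge2\delta R+b^2/W_{(1)}+C_0. \tag{6}$$

For $K^*$, fix $s\in(\delta,1)$. We have
$$e^{-\sqrt t}\le\psi(t)\le(1-s^2)^{-n/2}e^{-s\sqrt t}.$$
The first inequality compares $\chi^2_n$ with $\chi^2_1$, and the second uses $t/(2z)+s^2z/2\ge s\sqrt t$ for $z>0$. We may therefore take $\underline\ell(v)=\exp\{-b-b/\sqrt{v_{(1)}}\}$. Since $\sum_iv_i=1$, Cauchy–Schwarz gives $Q(\beta,v)\ge R^2$. So $G$ occurs whenever
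$$(s-\delta)R+\log\omega\ge b\sqrt{S/W_{(1)}}+C. \tag{7}$$
The right-hand side of (7), divided by $\sqrt{1+R}$, is tight uniformly in $r$.

In both cases $\eta$ increases with $\Lambda$. By (6) and (7), we can make $\eta\ge1/2$ on any given set $\{R\le b'\}$ by taking $\Lambda$ large. It thus suffices to prove the claims for large $R$ and one value of $\Lambda$. Parts (i) and (ii) now follow from (6), (7) and the asymptotic normality of $Q$.

For (iii), set $s=1/(2\delta)<1$ and $q=R/s+2d\log(1+R)$. Choose $M$ such that $\Pr_r(1/W_{(1)}\le M)\ge3/4$ for all $r$, and take $2\log\Lambda\ge b^2M+C_0$. By (6), $G$ contains the event
$$G_0=\{q\le Q\le q+1,\ 1/W_{(1)}\le M\}.$$

We first estimate its probability under $\Pr_{sr}$, with $Q$ still computed from $r$. Under this law, $Q_j$ has mean $|r_j|/s$ and variance $|r_j|/s^3$. Pick $i$ with $|r_i|\ge R/n$. By Chebyshev's inequality, with probability at least $1/2$ we have $W_j\ge1/M$ for all $j\ne i$ and
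$$\Big|\sum_{j\ne i}(Q_j-|r_j|/s)\Big|\le2\sqrt{R/s^3}.$$
Given such values, the condition $q\le Q\le q+1$ asks $Q_i$ to lie in a unit interval within $O(\sqrt R)$ of its mean. By (4), applied to $s^2Q_i$, this has probability at least $c/\sqrt R$ for large $R$. It also forces $W_i=r_i^2/Q_i\ge cR\ge1/M$. Hence $\Pr_{sr}(G_0)\ge c/\sqrt R$.

Finally, since $(1-s)-(1-s^2)/(2s)=-\gamma$, on $G_0$ we have
$$\frac{d\Pr_r}{d\Pr_{sr}}=e^{(1-s)R-(1-s^2)Q/2}\ge c(1+R)^{-d}e^{-\gamma R}.$$
Multiplying the two bounds proves (iii). □

We will also use regeneration. Let $\pi_B=\pi(\cdot\mid B)$. Because $L\le1$, the transition density of $P$ with respect to $\nu$ is bounded below on $B\times B$ by
$$\int\frac{\underline\ell(v)^2}{\int\ell(\beta,v)\nu(d\beta)}\,\lambda(dv)>0 .$$
Thus, for some $\epsilon\in(0,1/2]$,
$$P(\beta,\cdot)\ge\epsilon I_B(\beta)\,\pi_B(\cdot). \tag{8}$$
This applies to every Gaussian augmentation, with $\underline\ell(v)=\min_B\ell(\cdot,v)$. We may then construct the chain so that each step from $B$ is, with probability $\epsilon$, a *regeneration*, that is, a fresh draw from $\pi_B$.

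*Proof of Proposition 1.* If $\inf\eta>0$, then (3) gives $\mathrm{Var}_\pi f\le C\mathcal E(f)$, so $\|P\|<1$. Parts (a) and (b) therefore follow from Lemmas 1 and 2.

For (c), we turn (3) into a weak Poincaré inequality, following the method of Röckner and Wang (2001) and Andrieu et al. (2022). Let $\zeta(t)=\pi(\eta<t)$. We claim that, for small $t$,
$$\zeta(t)\le t^\alpha(\log(1/t))^C. \tag{9}$$
Indeed, $L\le Ce^{-\alpha\gamma R}$, so the set $\{R>2\gamma^{-1}\log(1/t)\}$ has posterior mass $O(t^\alpha)$. Its complement has prior mass $O((\log(1/t))^d)$. On that complement, Lemma 2(iii) shows that $\eta<t$ implies $L\le t^\alpha(\log(1/t))^C$. This proves (9).

Define the sub-Markov kernel $K_0(\beta,\cdot)=K(\beta,\cdot)-\epsilon I_B(\beta)\pi_B(\cdot)$. As an operator, $K_0$ is $K$ minus $\epsilon$ times an orthogonal projection. So each $U\in\{K,K_0\}$ is self-adjoint with spectrum in $[-1/2,1]$, and
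$$\|f\|^2-\|Uf\|^2\ge\tfrac12\langle f,(I-U)f\rangle .$$
Since $\eta$ is bounded below on $B$, (3) gives $(\pi_Bf-f_B)^2\le C\mathcal E(f)$. Using (3) again,
$$\int f^2\eta\,d\pi\le C\big[\mathcal E(f)+\epsilon\pi(B)(\pi_Bf)^2\big]=C\langle f,(I-K_0)f\rangle .$$

Let $|f|\le1$ and $0<t<1$. The last integral is at least $t(\|f\|^2-\zeta(t))$. If also $\pi f=0$, the integral in (3) is at least $t(\|f\|^2-4\zeta(t))$. Therefore
$$\|Uf\|^2\le(1-ct)\|f\|^2+4ct\,\zeta(t),$$
where $c\in(0,1)$, and we require $\pi f=0$ when $U=K$. These conditions on $f$ are preserved by $U$. Iterating, and taking $t=\alpha\log m/(cm)$, we obtain for large $m$
$$\|U^mf\|^2\le e^{-ctm}+4\zeta(t)\le m^{-\alpha}(\log m)^C=:\epsilon_m .$$

The stationary chain has no regeneration in $2m$ steps with probability $\langle1,K_0^{2m}1\rangle=\|K_0^m1\|^2\le\epsilon_m$. Also, for every Borel set $A$,
$$|\pi_BK^{2m}(A)-\pi(A)|=\frac{|\langle K^m(I_B-\pi(B)),K^m(I_A-\pi(A))\rangle|}{\pi(B)}\le\frac{\epsilon_m}{\pi(B)} .$$
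The distance to $\pi$ is nonincreasing in time, so conditioning on the first regeneration gives
$$\int\|K^{4m}(\beta,\cdot)-\pi\|_{\rm TV}\,\pi(d\beta)\le C\epsilon_m. \tag{10}$$
Markov's inequality and the Borel–Cantelli lemma give the almost-everywhere bound along $m=2^j$, at the cost of a factor $j^2$. Monotonicity extends it to all $m$.

Finally, (10) bounds the strong mixing coefficients of the stationary chain. The CLT holds if $\pi|f|^{2+\kappa}<\infty$ for some $\kappa>0$ and these coefficients, raised to the power $\kappa/(2+\kappa)$, are summable (Ibragimov and Linnik, 1971, Theorem 18.5.3). When $\alpha>1$, any large $\kappa$ will do. □

We turn to the lower bounds. The next lemma is what allows us to treat all Gaussian augmentations at once. Define
$$\ell_t(v)=\int\ell(\beta,v)\,N_t(d\beta),\qquad L_t=\int\ell_t\,d\lambda=\int L\,dN_t .$$
By (1), $L(\xi+tu)/e^{\delta t-|t|}$ lies between $e^{-2R(\xi)}$ and $e^{2R(\xi)}$. Integrating over $\xi\sim N_0$ gives
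$$ce^{\delta t-|t|}\le L_t\le Ce^{\delta t-|t|},\qquad t\in\mathbb R. \tag{11}$$

**Lemma 3.** *Let $\delta>1/2$. There is a constant $C$ such that, for every Gaussian augmentation and all $0\le a'<a$,*
$$\int\min(\ell_{a'},\ell_a)\,d\lambda\le C\exp\Big\{a'-\frac a{4\delta}\Big\}.$$

*Proof.* For $\lambda$-almost every $v$, $\ell_0(v)$ is finite. Completing the square then shows that $\log\ell_t(v)$ is a polynomial in $t$ of degree at most two.

Put $s=1/(2\delta)<1$ and $h=s(a-a')$, and consider two distributions on the line. The first has masses $1-s^2$ and $s^2$ at $a'$ and $a$. The second has masses $(1-s)/2$ and $(1+s)/2$ at $a'-h$ and $a'+h$. Both have mean $a'+sh$ and second moment $h^2$ about $a'$, so they give the same expectation to every quadratic. Hence
$$\min(\ell_{a'},\ell_a)\le\ell_{a'}^{\,1-s^2}\,\ell_a^{\,s^2}=\ell_{a'-h}^{\,(1-s)/2}\,\ell_{a'+h}^{\,(1+s)/2}.$$
By Hölder's inequality, the integral is at most $L_{a'-h}^{(1-s)/2}L_{a'+h}^{(1+s)/2}$. Apply (11), using $-|t|\le t$ in the first factor and $-|t|\le-t$ in the second. The resulting exponent is
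$$(\delta-s)a'-\frac h2=\Big(\delta-\frac s2\Big)a'-\frac a{4\delta}\le a'-\frac a{4\delta}.\qquad\square$$

*Proof of Proposition 2.* Introduce the mixture label $J$, so that under the prior $\beta=a_Ju+\xi$ with $\xi\sim N_0$. Let $\Pr$ refer to the posterior, and let $A_k=\{R>a_k/2\}$.

Since $a_{k-1}\le a_k/4$, (1) shows that the events $\{\beta\in A_k\}$ and $\{J\ge k\}$ can differ only if $R(\xi)\ge a_k/4$. Because $L\le1$ and $\xi$ is Gaussian under the prior, this has posterior probability at most $Ce^{-2a_k}$. Together with (11), this gives
$$\pi(A_k)\sim\Pr(J\ge k)\sim\Pr(J=k)\asymp a_k^{-1}e^{-(1-\delta)a_k}. \tag{12}$$

(a) Let $q_k=a_k+a_k^{1/3}$ and $E_k=\{S>q_k\}$. Given $J=k$, the density of $\xi$ with respect to $N_0$ is at most $Ce^{2R(\xi)}$, so $R(\beta)-a_k$ is tight. The asymptotic normality of $S$ now gives $\Pr(E_k\mid J=k)\to1/2$.

By (1), $\mathrm E[e^R;J<k]\le Ce^{a_{k-1}}=Ca_k$. Markov's inequality and (5), with $s^2=1/q_k$, therefore give
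$$\Pr(E_k,\,J<k)\le Ca_k\,q_k^{n/2}e^{-q_k/2}=o(\pi(A_k)).$$
It follows that $\Pr(E_k)\sim\Pr(E_k,\beta\in A_k)\sim\pi(A_k)/2$. By Cauchy–Schwarz,
$$\langle I_{A_k},KI_{A_k}\rangle=\mathrm E(\Gamma I_{A_k})^2\ge\frac{\Pr(E_k,\beta\in A_k)^2}{\Pr(E_k)}\sim\frac{\pi(A_k)}2 .$$
The unit vectors $I_{A_k}/\sqrt{\pi(A_k)}$ converge weakly to zero, so $\|K\|_{\rm ess}\ge1/2$. Proposition 1(b) gives equality.

(b) In (2), take $f=I_{A_k}$, and let $h$ be the indicator that $\Pr(J\ge k\mid V)>1/2$. A minimum of two sums of nonnegative terms is at most the sum of the pairwise minima. Lemma 3 thus gives
$$\mathcal E(I_{A_k})\le Ce^{-2a_k}+C\sum_{i<k\le j}\int\min(\ell_{a_i},\ell_{a_j})\,d\lambda\le Ca_ke^{-a_k/(4\delta)}. \tag{13}$$
Set $m_k=\lfloor a_k^{-5/2}e^{\gamma a_k}\rfloor$. Since $1/(4\delta)=1-\delta+\gamma$, (12) and (13) imply
$$m_k\,\mathcal E(I_{A_k})\le Ca_k^{-1/2}\pi(A_k). \tag{14}$$

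Now $\mathcal E(I_{A_k})$ is the stationary probability of entering $A_k$ in one step, and also that of leaving it. Hence
$$\int_{A_k^c}P^{m_k}(\beta,A_k)\,\pi(d\beta)\le Ca_k^{-1/2}\pi(A_k).$$
We have $\sum_ka_k^{-1/2}<\infty$, and each $\beta$ lies in only finitely many $A_k$. By Markov's inequality and Borel–Cantelli, for $\pi$-almost every $\beta$ we eventually have $P^{m_k}(\beta,A_k)\le\pi(A_k)/2$. The total variation distance at time $m_k$ is then at least
$$\pi(A_k)/2\ge c\,m_k^{-\alpha}(\log m_k)^{-1-5\alpha/2}.$$

(c) We show that long stays in $A_k$ are incompatible with a CLT. (Related uses of holding times and of regeneration appear in Roberts (1999) and Bednorz, Łatuszyński and Latała (2008).) Let $\bar f=f-\pi f\ge-\pi f$, and choose $b$ so large that $\bar f\ge0$ off $B$. For large $k$, $A_k$ is disjoint from $B$, and $\bar f\ge ca_k^2$ on $A_k$.

Put $F_m=\sum_{j<m}\bar f(\beta_j)$, and suppose that $F_m/\sqrt m$ is tight under stationarity. Since $\pi_B\le\pi/\pi(B)$, it is also tight for the chain started from $\pi_B$. By (8), that chain splits into iid tours of finite mean length $\mu$, and the expected occupation measure of a tour is $\mu\pi$ (Meyn and Tweedie, 1993, Chapter 10). Let $Y$ be the sum of $\bar f$ over a tour, and let $T_B$ and $T_k$ count the tour's visits to $B$ and $A_k$.

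Choose $\kappa$ with $\Pr(|F_j|>\kappa\sqrt j)\le1/8$ for all $j\ge1$. Consider the first time $j\le m$, if any, at which a tour begins and $|F_j|>2\kappa\sqrt m$. The chain restarts at that time, so $|F_m|>\kappa\sqrt m$ with conditional probability at least $7/8$. Such a time therefore exists with probability at most $1/7$. The first $\lfloor m/(2\mu)\rfloor$ tours end before time $m$ with probability tending to one. Thus, for large $m$,
$$\Pr(|Y|\le4\kappa\sqrt m)^{\lfloor m/(2\mu)\rfloor}\ge1/2,$$
which implies $\Pr(|Y|>z)\le C/z^2$ for all $z>0$.

Since $T_B$ is geometric, $Y'=Y+(\pi f)T_B$ satisfies a tail bound of the same form, and so $\mathrm E[Y';Y'>z]\le C/z$. As $Y'\ge ca_k^2T_k$, we conclude that
$$\mathrm E[T_k;\,T_k>m_k]\le\frac C{a_k^4\,m_k}. \tag{15}$$

On the other hand, (14) shows that, for large $k$, the stationary chain stays in $A_k$ at all times $0,\dots,m_k$ with probability at least $\pi(A_k)/2$. The expected number of times in a tour at which such a run begins is therefore at least $\mu\pi(A_k)/2$. No regeneration occurs from $A_k$, so each such run lies within its tour, and this number is at most $T_kI(T_k>m_k)$. By (15), $a_k^4m_k\pi(A_k)$ must be bounded. But
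$$a_k^4\,m_k\,\pi(A_k)\asymp a_k^{1/2}e^{(1-\alpha)\gamma a_k}\to\infty$$
when $\alpha\le1$. So $F_m/\sqrt m$ is not even tight. □

*Proof of Proposition 3.* Fix $B$ with $N_0(B)>0$, and take $d=0$ in Lemma 2. Then $\int\omega\,d\nu/\nu(B)\le2\Lambda/N_0(B)$ for all $a$, and (3) gives the two uniform bounds.

Now let $\delta>1/2$ and $A=\{R>a/2\}$. For large $a$, the arguments for (12) and (13), with $a'=0$ in Lemma 3, give $\pi(A)\asymp e^{-(1-\delta)a}$ and $\mathcal E(I_A)\le Ce^{-a/(4\delta)}$. Hence
$$1-\|P\|\le\frac{\mathcal E(I_A)}{\pi(A)\pi(A^c)}\le Ce^{-\gamma a}.$$

For the bound on $K$, write $|\cdot|$ for the Euclidean norm, and enlarge $\omega$ to
$$\omega(\beta)=\Lambda\exp\big\{\tfrac14\min(|\beta|^2,|\beta-au|^2)\big\}.$$
Then $\int\omega\,d\nu\le2^{p/2}\Lambda$, and the bound in Lemma 2(iii) remains valid. By (1), both $|\beta|$ and $|\beta-au|$ are at least $c(R(\beta)-a-R(0))$. So there is a constant $C_1$ such that $\omega\ge\Lambda e^R$ whenever $R\ge a+C_1\sqrt a$. On that set, (6) gives $\eta\ge3/4$. Elsewhere, Lemma 2(iii) gives $\eta\ge e^{-\gamma a-C\sqrt a}$. An application of (3) completes the proof. □

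We close with two remarks on scope. First, the latent variables depend on the parameter only through the fitted values. Taking $X=I_n$, and taking $\nu$ to be the prior law of those values, Proposition 1 applies with $\delta=|1-2\tau|$ to the chain of fitted values in any fixed-scale asymmetric Laplace model with a proper prior. This includes nonlinear models and models with $p>n$.

Second, our lower bounds are worst-case statements that use priors with well-separated modes, and H&K's theorem shows that particular priors can do better. We have not addressed H&K's question of whether $K$ is trace class under the flat prior when $\tau\ne1/2$. Proposition 2 does show that no such property can hold for all proper priors: with an intercept, $K$ is compact for every proper prior exactly when $1/4<\tau<3/4$.
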